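# A short convergence proof for nonmonotone spectral projected gradient methods with a uniformly continuous gradient

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Liu and Yang stated the following theorem for the two nonmonotone spectral projected gradient (SPG) methods of Birgin, Martínez and Raydan. If $f$ is continuously differentiable on $R^n$ and $\nabla f$ is uniformly continuous on an open convex set containing the iterates, then either $f(x_k)\to-\infty$ or the stationarity measure of the method tends to zero. We give a short, self-contained proof. When the set also contains the rejected trial points, as the published argument tacitly requires, the theorem follows for both methods from two explicit inequalities. A brief additional argument removes that requirement and yields the theorem as stated. We also recover the convergence of the projected gradients to zero for the first method, and show by an example that it can fail for the second.

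*Keywords:* Spectral projected gradient; Nonmonotone line search; Uniform continuity; Convergence

## 1. Introduction

Let $\Omega\subseteq R^n$ be nonempty, closed and convex, and let $f:R^n\to R$ be continuously differentiable. A classical approach to the problem

$$\min\{f(x):x\in\Omega\} \tag{1}$$

is the gradient projection method of Goldstein [8] and Levitin and Polyak [12],

$$x_{k+1}=P_\Omega(x_k-\lambda_k\nabla f(x_k)),$$

where $P_\Omega$ is the nearest-point map. Calamai and Moré [5] analysed it under a monotone line search and a uniformly continuous gradient.

Birgin, Martínez and Raydan [2,3] combined gradient projection with the steplength of Barzilai and Borwein [1] and the nonmonotone line search of Grippo, Lampariello and Lucidi [9]. The outcome was two SPG methods. The main result of Wang, Liu and Yang [15, Theorems 3.1 and 3.2] is a convergence theorem for both, with no boundedness assumption. Its only hypothesis is that $\nabla f$ is uniformly continuous on an open convex set containing the iterates.

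The proof in [15] covers the indices by $M$ subsequences, where $M$ is the memory of the line search. It treats the first subsequence by contradiction and the others by induction, using projection estimates from earlier papers. It also applies uniform continuity at rejected trial points, which the hypothesis does not cover.

Other analyses of this line search use different hypotheses. Dai [7] treats unconstrained problems with a Lipschitz gradient. Kanzow and Mehlitz [11] assume that the objective itself is uniformly continuous on a level set, and Liu, Mordukhovich and Shen [13] assume a bounded level set. The work closest to ours is that of Jia and Wang [10] on locally Lipschitz gradients. They run the induction of [9] with a Taylor estimate in place of continuity of the objective [10, Proposition 4.1]. From this they go on to bound each step, on bounded sets, by the decrease of the reference value over one memory length [10, Proposition 5.1].

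In this paper we prove a bound of that type first, directly and for an arbitrary modulus of continuity. It replaces the induction over subsequences. A second inequality bounds the stationarity measure in terms of the step. If the trial points lie in the set of uniform continuity, these two inequalities are the whole proof for both methods, with no subsequences and no argument by contradiction. We then deduce the general case. The only tools are elementary properties of projections, the mean value theorem and compactness of balls in $R^n$.

Section 2 states the algorithms and a projection lemma. Section 3 proves the convergence theorems and their corollaries. Section 4 comments on two points in [15].

## 2. Definitions and lemmas

Norms, gradients and projections refer to a fixed inner product on $R^n$. A point $x\in\Omega$ is *stationary* if $\langle\nabla f(x),y-x\rangle\ge0$ for all $y\in\Omega$. The *projected gradient* $\nabla_\Omega f(x)$ is the projection of $-\nabla f(x)$ onto the tangent cone $T_\Omega(x)$.

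For $x\in\Omega$, $g\in R^n$ and $t>0$, the step $s=P_\Omega(x-tg)-x$ satisfies the projection inequality

$$\langle g+s/t,\;y-x-s\rangle\ge0\qquad\forall y\in\Omega. \tag{2}$$

If $\nabla f$ is uniformly continuous on a convex set $U$, put

$$\omega(\rho)=\sup\{\|\nabla f(x)-\nabla f(y)\|:\ x,y\in U,\ \|x-y\|\le\rho\}.$$

This function is nondecreasing and tends to $0$ as $\rho\to0$. It is finite, as one sees by subdividing segments. The mean value theorem gives

$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\|y-x\|\,\omega(\|y-x\|)\qquad\forall x,y\in U. \tag{3}$$

We now state the algorithms of [2], scaling the parameter of the second so that they share one line search. Fix $x_0\in\Omega$, an integer $M\ge1$, and constants $0<\gamma<1$, $0<\sigma_1<\sigma_2<1$ and $0<\alpha_{\min}<\alpha_{\max}$. Write

$$f_k=f(x_k),\qquad g_k=\nabla f(x_k),\qquad F_k=\max_{0\le i\le\min\{k,M-1\}}f_{k-i}.$$

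Given $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$, the trial steps for $0<t\le\alpha_k$ are as follows.

**Algorithm 2.1.** $s_k(t)=P_\Omega(x_k-tg_k)-x_k$.

**Algorithm 2.2.** $s_k(t)=(t/\alpha_k)d_k$, where $d_k=P_\Omega(x_k-\alpha_kg_k)-x_k$.

Put $\delta_k(t)=-\langle g_k,s_k(t)\rangle$. Both algorithms start from $t=\alpha_k$ and replace $t$ by a number in $[\sigma_1t,\sigma_2t]$ until the *trial point* $x_k+s_k(t)$ satisfies

$$f(x_k+s_k(t))\le F_k-\gamma\delta_k(t). \tag{4}$$

Denote the accepted value by $t_k$, and set $s_k=s_k(t_k)$, $\delta_k=\delta_k(t_k)$ and $x_{k+1}=x_k+s_k$. The stepsize $\lambda_k$ of [2,15] is $t_k$ in Algorithm 2.1 and $t_k/\alpha_k$ in Algorithm 2.2.

The spectral choice of $\alpha_{k+1}$ is $\|s_k\|^2/\langle s_k,g_{k+1}-g_k\rangle$ truncated to $[\alpha_{\min},\alpha_{\max}]$, or $\alpha_{\max}$ if the denominator is not positive. Our proofs allow any choice in this interval. As in [15], we consider runs that generate an infinite sequence.

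The following properties are classical (cf. [5]).

**Lemma 2.1.** *For either algorithm and $0<t\le t'\le\alpha_k$,*

(a) $\|s_k(t)\|^2\le t\,\delta_k(t)$;

(b) $\delta_k(t)\le\delta_k(t')$ *and* $\|s_k(t')\|\le(t'/t)\|s_k(t)\|$.

**Proof.** Consider Algorithm 2.1. Part (a) is (2) with $y=x_k$. For (b), assume $t<t'$ and write $s=s_k(t)$, $h=s_k(t')-s$ and $D=\delta_k(t')-\delta_k(t)$. Testing (2) for each of the two projected points against the other gives

$$tD\le\langle s,h\rangle,\qquad \langle s,h\rangle+\|h\|^2\le t'D.$$

Hence $\|h\|^2\le(t'-t)D\le(t'/t-1)\|s\|\|h\|$. Thus $D\ge0$ and $\|s+h\|\le(t'/t)\|s\|$.

In Algorithm 2.2, $s_k(t)$ and $\delta_k(t)$ are linear in $t$ and agree with those of Algorithm 2.1 at $t=\alpha_k$. Both parts follow by scaling. □

The stationarity measure of both methods is

$$r_k=\sqrt{\delta_k/t_k}.$$

By Lemma 2.1(a),

$$\|s_k\|^2\le\alpha_{\max}\delta_k,\qquad \|s_k\|\le t_kr_k,\qquad r_k\|s_k\|\le\delta_k. \tag{5}$$

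## 3. Convergence properties

Throughout this section, $\nabla f$ is uniformly continuous, with modulus $\omega$, on a convex set $U$ containing $\{x_k\}$. The set need not be open. The lemmas apply to both algorithms.

By (4), $f_{k+1}\le F_k$, so $\{F_k\}$ is nonincreasing. Call its limit $f_{\max}$. If $f_{\max}=-\infty$, then $f_k\le F_k$ gives $f_k\to-\infty$. Our task is to show that $r_k\to0$ when $f_{\max}$ is finite.

Let $c=\alpha_{\max}/\gamma$ and

$$\varphi(e)=e+\sqrt{ce}\;\omega(\sqrt{ce})\qquad(e\ge0).$$

Then $\varphi$ is nondecreasing, $\varphi(e)\ge e$, and $\varphi(e)\to0$ as $e\to0$. We write $\varphi^p$ for its $p$-fold composition, with $\varphi^0$ the identity.

**Lemma 3.1.** *For every $k$,*

$$\gamma\delta_k\le F_k-f_{k+1}\le\varphi^{M-1}(F_k-F_{k+M}).$$

**Proof.** Fix $k$ and put $e_i=F_k-f_i$. For $i\ge k$, (4) and $F_i\le F_k$ give $\gamma\delta_i\le e_{i+1}$, so $\|s_i\|^2\le ce_{i+1}$ by (5). By (3) and $\delta_i\ge0$,

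$$e_i=e_{i+1}+f_{i+1}-f_i\le e_{i+1}+\|s_i\|\,\omega(\|s_i\|)\le\varphi(e_{i+1}).$$

One of $e_{k+1},\dots,e_{k+M}$ equals $F_k-F_{k+M}$. At most $M-1$ applications of the last inequality therefore give the bound on $e_{k+1}$. □

If $f_{\max}$ is finite, then $F_k-F_{k+M}\to0$. Lemma 3.1 and (5) then yield

$$f_k\to f_{\max},\qquad\delta_k\to0,\qquad s_k\to0. \tag{6}$$

The second inequality is a quantitative form of the usual backtracking argument.

**Lemma 3.2.** *If $U$ also contains all trial points, then for every $k$,*

$$r_k^2\le\max\left\{\frac{\delta_k}{\alpha_{\min}},\ \frac{\omega(\|s_k\|/\sigma_1)^2}{\sigma_1(1-\gamma)^2}\right\}.$$

**Proof.** If $t_k=\alpha_k$, the first bound applies. Otherwise let $t'$ be the last rejected value, so that $\sigma_1t'\le t_k<t'$, and put $s'=s_k(t')$ and $\delta'=\delta_k(t')$. Rejection implies $f(x_k+s')>f_k-\gamma\delta'$. By (3) and Lemma 2.1,

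$$(1-\gamma)\delta'<\|s'\|\,\omega(\|s'\|)\le\sqrt{t'\delta'}\;\omega(\|s_k\|/\sigma_1).$$

Lemma 2.1(b) also gives $r_k^2\le\delta'/(\sigma_1t')$, and the second bound follows. □

**Remark.** By (6) and Lemma 3.2, $r_k\to0$ whenever $f_{\max}$ is finite and $U$ contains the trial points. *This proves both theorems below in the setting of the argument in [15], and in particular whenever $U\supseteq\Omega$.*

It also proves them whenever $\{x_k\}$ is bounded. Indeed, $\|s_k(t)\|\le\alpha_{\max}\|g_k\|$ by Lemma 2.1(a), so the iterates and trial points then lie in a closed ball, which can serve as $U$.

For the general case we borrow the device that turns a lower limit into a limit in trust-region theory [6, Section 6.4].

**Lemma 3.3.** *Let $f_{\max}$ be finite and $a>0$. For large $m$ there is a last index $j=j(a,m)\le m$ with $r_j\le a$. As $m\to\infty$,*

$$j\to\infty\qquad\text{and}\qquad\max_{j\le k\le m}\|x_k-x_m\|\to0.$$

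**Proof.** For all large $k$ with $r_k>a$, (3), (5) and (6) give

$$f_k-f_{k+1}\ge\bigl(r_k-\omega(\|s_k\|)\bigr)\|s_k\|\ge\tfrac a2\|s_k\|.$$

If $r_k>a$ held for all large $k$, then $\sum\|s_k\|$ would be finite and $\{x_k\}$ bounded. The Remark would give $r_k\to0$, a contradiction. So $j$ exists and tends to infinity. Summing over $j<k\le m$ bounds the maximum by $\|s_j\|+\frac2a(f_{j+1}-f_{m+1})$, which tends to $0$ by (6). □

From now on $o(1)$ refers to $m\to\infty$ with $a$ fixed, and we suppress dependence on $m$. With $j=j(a,m)$, put $w_a=g_j+s_j/t_j$. Lemma 3.3, uniform continuity and (5) give

$$\max_{j\le k\le m}\|g_k-g_m\|=o(1),\qquad\|w_a-g_m\|\le a+o(1). \tag{7}$$

**Theorem 3.1.** *Let $\{x_k\}$ be generated by Algorithm 2.1, and let $\nabla f$ be uniformly continuous on a convex set containing $\{x_k\}$. Then either $f(x_k)\to-\infty$, or $f(x_k)$ has a finite limit and*

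$$\lim_{k\to\infty}\frac{\langle\nabla f(x_k),x_k-x_{k+1}\rangle}{\lambda_k}=0.$$

**Proof.** We may assume that $f_{\max}$ is finite, so (6) holds. The displayed quotient is $r_k^2$. Suppose that $r_m>\eta>0$ for infinitely many $m$, and let $m\to\infty$ through these indices. For $0<a<\eta$ we have $j=j(a,m)<m$ and $s_m\ne0$, so we can define

$$\ell_a=\sum_{k=j+1}^m\|s_k\|>0,\qquad u_a=\frac{x_{j+1}-x_{m+1}}{\ell_a}.$$

The vectors $u_a$ lie in the closed unit ball. We show that too many of them are far apart.

By (2),

$$\langle w_a,\,y-x_{j+1}\rangle\ge0\qquad\forall y\in\Omega. \tag{8}$$

Taking $y=x_{m+1}$ gives $\langle w_a,u_a\rangle\le0$, so $\langle g_m,u_a\rangle\le a+o(1)$ by (7). On the other hand, (5) and (7) give $-\langle g_m,s_k\rangle\ge(a-o(1))\|s_k\|$ uniformly for $j<k\le m$. Summing gives the matching lower bound, and hence

$$\langle g_m,u_a\rangle=a+o(1). \tag{9}$$

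Now let $0<a<b<\eta$. Then $j(a,m)\le j(b,m)$, so $\ell_b\le\ell_a$. Apply (8) at level $b$ with $y=x_{j(a,m)+1}$. Since $\langle w_b,u_b\rangle\le0$,

$$\ell_a\langle w_b,u_a\rangle\ge\ell_b\langle w_b,u_b\rangle\ge\ell_a\langle w_b,u_b\rangle.$$

Together with (9) and (7), this gives

$$b-a+o(1)=\langle g_m,u_b-u_a\rangle\le\langle g_m-w_b,u_b-u_a\rangle\le(b+o(1))\|u_b-u_a\|.$$

Thus, if $a\le b/2$, then $\|u_b-u_a\|>1/3$ for large $m$. For any fixed $N$, the levels $\eta/2,\dots,\eta/2^N$ and one sufficiently large $m$ give $N$ points of the unit ball with mutual distances above $1/3$. Since $N$ is arbitrary, this contradicts compactness of the ball. □

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, if $f_{\max}>-\infty$, then $\|x_{k+1}-x_k\|/\lambda_k\to0$ and $\nabla_\Omega f(x_k)\to0$.*

**Proof.** The first claim follows from (5). By (2), $-(g_k+s_k/t_k)$ lies in the polar of $T_\Omega(x_{k+1})$, so its projection onto this cone is $0$. Since projections are nonexpansive,

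$$\|\nabla_\Omega f(x_{k+1})\|\le\|g_{k+1}-g_k-s_k/t_k\|\le\omega(\|s_k\|)+r_k\to0.\qquad\square$$

**Theorem 3.2.** *Let $\{x_k\}$ be generated by Algorithm 2.2, and let $\nabla f$ be uniformly continuous on a convex set containing $\{x_k\}$. Then either $f(x_k)\to-\infty$, or $f(x_k)$ has a finite limit and*

$$\lim_{k\to\infty}\langle\nabla f(x_k),d_k\rangle=0.$$

**Proof.** Again assume that $f_{\max}$ is finite. Here $s_k/t_k=d_k/\alpha_k$, so

$$-\langle g_k,d_k\rangle=\alpha_kr_k^2,\qquad\|d_k\|\le\alpha_kr_k, \tag{10}$$

and it suffices to prove $r_k\to0$. Suppose that $r_m>\eta>0$ for infinitely many $m$, and let $m\to\infty$ through these indices. Fix $0<a<\eta$ and let $j=j(a,m)$. Inequality (2) for the step $d_j$, with $y=x_m+d_m$, reads

$$-\langle w_a,d_m\rangle\le\langle w_a,x_m-x_j\rangle-\langle w_a,d_j\rangle.$$

By (7) and (10), the left side is at least $\alpha_mr_m(r_m-a-o(1))$. On the right, (3), (6) and Lemma 3.3 give

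$$\langle w_a,x_m-x_j\rangle\le f_m-f_j+\|x_m-x_j\|\bigl(\omega(\|x_m-x_j\|)+a\bigr)=o(1),$$

while $-\langle w_a,d_j\rangle\le-\langle g_j,d_j\rangle\le\alpha_{\max}a^2$. In the limit,

$$\alpha_{\min}\,\eta(\eta-a)\le\alpha_{\max}a^2,$$

which is false for small $a$. □

**Corollary 3.2.** *Under the hypotheses of Theorem 3.2, if $f_{\max}>-\infty$, then $d_k\to0$. Under the hypotheses of either theorem, every cluster point of $\{x_k\}$ is stationary.*

**Proof.** The first claim follows from (10). If $x^+$ is a cluster point, then $f_{\max}\ge f(x^+)$, so $r_k\to0$. Apply (2) at $x_k$, with $(s,t)=(s_k,t_k)$ for Algorithm 2.1 and $(s,t)=(d_k,\alpha_k)$ for Algorithm 2.2. In both cases $s/t\to0$ and $s\to0$. Along a subsequence converging to $x^+$ we obtain $\langle\nabla f(x^+),y-x^+\rangle\ge0$ for all $y\in\Omega$. □

## 4. Final remarks

The results above contain Theorems 3.1 and 3.2 and Corollaries 3.1–3.4 and 3.6 of [15]. We have not revisited Sections 4 and 5 of that paper, which concern generalized convexity and finite termination.

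The passage from Lemma 3.3 to the two theorems has no counterpart in [15]. There, uniform continuity is applied between an iterate and a rejected trial point, in the display after formula (7) and again in formula (20). The hypothesis does not control such segments, however short they are. For example, the gradient of $f(\xi,\zeta)=\xi^2\min\{\zeta,0\}^2$ vanishes on the open convex set $\{\zeta>0\}$, yet the Taylor remainder from $(k,1/k)$ to $(k,-1/k)$ equals $1$ for every $k\ge1$.

Finally, Corollary 3.5 of [15] asserts that $\nabla_\Omega f(x_k)\to0$ for Algorithm 2.2 as well. We have omitted it because it is false. Take

$$\Omega=\{(\xi,\zeta):\xi\ge0\},\qquad f(\xi,\zeta)=\xi+\zeta^2/2,\qquad x_0=(1,1),$$

with $M=1$, $\gamma=1/10$, $\alpha_0=\alpha_{\min}=7/2$, and backtracking by halving. Suppose that $x_k=(\xi,\zeta)$ with $0<\xi\le\zeta^2\le1$, and that $\alpha_k=7/2$. Then $d_k=(-\xi,-7\zeta/2)$. The full step gives the value $25\zeta^2/8>f_k$ and is rejected. The half step is accepted, since it lowers $f$ by

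$$\xi/2+7\zeta^2/32\ \ge\ \gamma\,(\xi/2+7\zeta^2/4).$$

The new point $(\xi/2,-3\zeta/4)$ satisfies the same inequalities. The spectral quotient is $1+4\xi^2/(49\zeta^2)<2$, so $\alpha_{k+1}=7/2$. Hence $x_k=(2^{-k},(-3/4)^k)$ for all $k$. Every iterate is interior to $\Omega$, so $\|\nabla_\Omega f(x_k)\|=\|g_k\|\ge1$, although $\nabla f$ is Lipschitz continuous and $f\ge0$ on $\Omega$.

## References

[1] J. Barzilai, J.M. Borwein, Two-point step size gradient methods, IMA J. Numer. Anal. 8 (1988) 141–148.

[2] E.G. Birgin, J.M. Martínez, M. Raydan, Nonmonotone spectral projected gradient methods on convex sets, SIAM J. Optim. 10 (2000) 1196–1211.

[3] E.G. Birgin, J.M. Martínez, M. Raydan, Inexact spectral projected gradient methods on convex sets, IMA J. Numer. Anal. 23 (2003) 539–559.

[4] A. Böhm, A. Daniilidis, Ubiquitous algorithms in convex optimization generate self-contracted sequences, arXiv:2003.04201. (Related background on the geometry of descent sequences; no result from it is used.)

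[5] P.H. Calamai, J.J. Moré, Projected gradient methods for linearly constrained problems, Math. Programming 39 (1987) 93–116.

[6] A.R. Conn, N.I.M. Gould, Ph.L. Toint, Trust-Region Methods, SIAM, Philadelphia, 2000.

[7] Y.H. Dai, On the nonmonotone line search, J. Optim. Theory Appl. 112 (2002) 315–330.

[8] A.A. Goldstein, Convex programming in Hilbert space, Bull. Amer. Math. Soc. 70 (1964) 709–710.

[9] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986) 707–716.

[10] X. Jia, K. Wang, Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka–Łojasiewicz property, arXiv:2612.50481.

[11] C. Kanzow, P. Mehlitz, Convergence properties of monotone and nonmonotone proximal gradient methods revisited, J. Optim. Theory Appl. 195 (2022) 624–646.

[12] E.S. Levitin, B.T. Polyak, Constrained minimization methods, USSR Comput. Math. Math. Phys. 6 (1966) 1–50.

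[13] P. Liu, B. Mordukhovich, H. Shen, Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization, arXiv:2612.26320.

[14] P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, Geom. Dedicata 38 (1991) 211–227. (An earlier use of finite dimension to control descent paths, similar in spirit to the last step in the proof of Theorem 3.1.)

[15] C. Wang, Q. Liu, X. Yang, Convergence properties of nonmonotone spectral projected gradient methods, J. Comput. Appl. Math. 182 (2005) 51–66.
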